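\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\dn}[1]{[\![#1]\!]}
\newcommand{\Samp}{\operatorname{Samp}}
\newcommand{\Robj}{R_{\mathrm{obj}}}
\newcommand{\Rfit}{R_{\mathrm{fit}}}
\newcommand{\Rpred}{R_{\mathrm{pred}}}

\title{Rows and Columns: How Much Can Reading Both\\ Help in Ridge Regression?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized Kaczmarz solves ridge regression by reading rows of the data matrix $X$, and randomized Gauss-Seidel by reading columns. Hefny, Needell and Ramdas recommend committing to one of the two. We determine how much any algorithm can gain in the worst case by reading $r$ rows \emph{and} $c$ columns. The response and the row and column norms are known, $\kappa\ge1$ bounds $\|X\|_F^2/\lambda$, and both dimensions exceed a constant multiple of $r+c+\kappa$. Up to constants, the optimal normalized mean square error is $\frac{\kappa}{\kappa+r}$ in the norm given by the objective, so there mixing gains nothing. For the fitted values it is the product $\frac{\kappa}{\kappa+r}\cdot\frac{\kappa}{\kappa+c}$. For the prediction at an undisclosed test point it is $\frac{\kappa}{(1+r)(1+c)}$ once $\max(r,c)$ exceeds a multiple of $\kappa\log 2\kappa$, and it stays constant below a multiple of $\kappa/\log^2 2\kappa$. For fitted values and predictions, mixing therefore improves the number of reads from order $\varepsilon^{-2}$ to order $\varepsilon^{-1}$, and no further. The bounds are attained by a method with $O(m+n)$ memory whose work is proportional to the number of entries it reads.
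\end{abstract}

\section{Introduction}

Two standard randomized solvers touch an $m\times n$ matrix $X$ one line at a time. Randomized Kaczmarz (RK) \cite{SV} uses a row in each step, and randomized Gauss-Seidel (RGS) \cite{LL} uses a column. Hefny, Needell and Ramdas \cite{HNR} compared them on the ridge regression problem
\[
\beta^\circ=\arg\min_\beta\ \|y-X\beta\|^2+\lambda\|\beta\|^2 .
\]
Their convergence bounds favor columns for tall matrices and rows for wide ones. They also examined a method of Ivanov and Zhdanov (IZ) \cite{IZ} that draws both, and showed that from its natural starting points one of its two kinds of step does nothing. Their advice is to pick a side.

That advice comes from comparing three algorithms, and we ask how far it can be improved when all algorithms are allowed. We count the rows and columns that are read. Since $\min(m,n)$ reads reveal the whole matrix, the question concerns budgets below one pass over the data. The bounds of \cite{HNR} say little in this range, because their contraction factors are at least $1-1/m$ for RK and $1-1/n$ for RGS.

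\paragraph{Contribution}
We prove lower bounds for all adaptive randomized algorithms that read $r$ rows and $c$ columns of a sufficiently large matrix, and we give a method that matches them. The answer depends on how the error $e=\hat\beta-\beta^\circ$ is measured. For the excess objective, one side is enough. For fitted values and predictions, the gains from the two sides multiply. Table~\ref{tbl:reads} gives the resulting numbers of reads. Our bounds on the error are tight up to constants for all $r$ and $c$, except for predictions when $\max(r,c)$ is within logarithmic factors of $\kappa$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Quantity to be brought below $\varepsilon^2$ & Rows or columns & Rows and columns\\
\hline
Excess objective, $\E(\|Xe\|^2+\|e\|^2)$ & $\kappa/\varepsilon^2$ & $\kappa/\varepsilon^2$\\
Fitted values, $\E\|Xe\|^2$ & $\kappa/\varepsilon^2$ & $\kappa/\varepsilon$\\
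Predictions, $\sup_{\|z\|\le1}\E(z^\top e)^2$ & $\kappa/\varepsilon^2$ & $\sqrt\kappa/\varepsilon$\\
\hline
\end{tabular}
\caption{Reads needed in the worst case over all dimensions, up to constants, when $\lambda=1$, $\|y\|\le1$, $\|X\|_F^2\le\kappa$, $\kappa\ge2$ and $\varepsilon\le\varepsilon_0$, a small absolute constant. The last entry assumes $\varepsilon\le\varepsilon_0/(\sqrt\kappa\log2\kappa)$.}
\label{tbl:reads}
\end{table}

\paragraph{Paper Outline}
Section~\ref{sec:prior} fixes notation and reviews earlier work. Section~\ref{sec:lower} states the main theorem and proves its lower bounds. Section~\ref{sec:upper} constructs the matching method and completes the proof. Section~\ref{sec:conclude} records what remains open.

\section{Row and Column Methods for Ridge Regression}\label{sec:prior}

\paragraph{Notation}
All data are real. Row $i$ of $X$ is $X^i$, column $j$ is $X_{(j)}$, and $e_{(j)}$ is a coordinate vector. After rescaling we may assume
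\[
\lambda=1,\qquad \|y\|\le1,\qquad \|X\|_F^2\le\kappa,\qquad\kappa\ge1 .
\]
Put $\Sigma'=X^\top X+I$ and $K'=XX^\top+I$. The excess objective at $\beta^\circ+e$ is $\|e\|_{\Sigma'}^2=e^\top\Sigma'e$. The symbols $\lesssim,\gtrsim,\asymp$ and $O(\cdot)$ hide absolute constants.

For a random vector $v$ define the norm
\[
\dn{v}=\sup_{\|z\|\le1}\big(\E(z^\top v)^2\big)^{1/2}.
\]
Then $\E vv^\top\preceq\dn v^2I$, and any fixed matrix $Q$ satisfies
\begin{equation}\label{eq:dn}
\dn{Qv}\le\|Q\|\,\dn v,\qquad \E\|Qv\|^2\le\|Q\|_F^2\,\dn v^2 .
\end{equation}

\subsection{RK, RGS and the Augmented System}

With $\alpha^\circ=y-X\beta^\circ$, the pair $(\alpha^\circ,\beta^\circ)$ solves
\begin{equation}\label{eq:aug}
A\begin{pmatrix}\alpha\\ \beta\end{pmatrix}=\begin{pmatrix}f\\ g\end{pmatrix},
\qquad A=\begin{pmatrix}I&X\\ -X^\top&I\end{pmatrix},
\end{equation}
for $(f,g)=(y,0)$. Up to a sign, this is the system to which IZ applies Kaczmarz's method. As shown in \cite{HNR}, a block equation that holds initially holds forever, and IZ then reduces to RK or RGS with idle steps. Our method also works on \eqref{eq:aug}, but from a point at which neither block equation holds.

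We will use three properties of \eqref{eq:aug}. First, $A^\top A=\operatorname{diag}(K',\Sigma')$, so $\|A^{-1}\|\le1$. Second, the solution has $\beta=\Sigma'^{-1}(X^\top f+g)$. Third, the system is preserved by the substitution
\begin{equation}\label{eq:swap}
(X,\alpha,\beta,f,g)\mapsto(-X^\top,\beta,\alpha,g,f),
\end{equation}
which exchanges rows and columns.

Csiba and Richt\'arik \cite{CR} give a finer comparison of the two sides. Linearly convergent methods that sample both sides include the extended Kaczmarz method \cite{ZF} and doubly stochastic primal-dual methods \cite{YLY}.

\subsection{Bounds That Do Not Depend on the Dimensions}

Averaged stochastic gradient methods \cite{PJ,BM}, including tail-averaged RK \cite{EGW}, reach mean square error of order $1/r$ from $r$ rows. Lower bounds of this order for the excess objective are known in active regression, where labels are the hidden data \cite{CP,GKMMZ}. The first line of Table~\ref{tbl:reads} is the counterpart of these results in our model. The sublinear methods of \cite{CHW} and the quantum-inspired regression methods of \cite{GST,SM} sample both rows and columns. They do so to make steps cheaper, and their guarantees keep the Monte Carlo rate.

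The closest precedent for our product bounds is due to Gopalan, Meka, Raghavendra, Singhal and Wigderson \cite{GMRSW}. They estimate the mean of a bounded function under a product distribution held by two parties. Their debiasing protocol reduces the communication from order $\varepsilon^{-2}$ to order $\varepsilon^{-1}$, and they prove a lower bound on the product of the two message lengths. In matrix terms, the protocol evaluates a bilinear form in two given vectors from sampled rows and columns. A ridge prediction depends on $X$ through an inverse, and our algorithm is not given the test point. To our knowledge, no dimension-free bound of order $\varepsilon^{-1}$ on row and column reads was known for ridge regression.

Chakrabarti, Herman, Kim and Ozgul \cite{CHKO} prove nearly tight lower bounds on the entry queries needed to \emph{sample} from a ridge solution at constant accuracy. They do not treat scalar estimates. Like them, we hide signs of fixed magnitude, so that norms reveal nothing.

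\section{The Limits of Row and Column Access}\label{sec:lower}

An \emph{$(r,c)$-algorithm} receives $y$, $\kappa$ and the norms of all rows and columns, which RK and RGS also need for sampling. It reads at most $r$ rows and $c$ columns, chosen adaptively and possibly at random, and returns $\hat\beta\in\mathbb R^n$. Its computation is unrestricted. With $e=\hat\beta-\beta^\circ$, define
\[
\Robj=\inf\sup_{X,y}\E\|e\|_{\Sigma'}^2,\qquad
\Rfit=\inf\sup_{X,y}\E\|Xe\|^2,\qquad
\Rpred=\inf\sup_{X,y}\dn e^2,
\]
where each infimum is over $(r,c)$-algorithms. The test point in $\Rpred$ may depend on the data, but not on the random choices of the algorithm.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for $\kappa\ge1$, integers $r,c\ge0$ and $m,n\ge C(r+c+\kappa)$,
\[
\Robj\asymp\frac{\kappa}{\kappa+r},\qquad
\Rfit\asymp\frac{\kappa}{\kappa+r}\cdot\frac{\kappa}{\kappa+c},
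\]
and
\[
\Rpred\asymp
\begin{cases}
\dfrac{\kappa}{(1+r)(1+c)}&\text{if }\max(r,c)\ge C\kappa\log2\kappa,\\[2ex]
1&\text{if }\max(r,c)\le\kappa/(C\log^22\kappa).
\end{cases}
\]
The upper bounds hold for all $m$ and $n$.
\end{theorem}

Call an algorithm \emph{one-sided} if it inspects $y$ and the norms, chooses rows or columns, and then reads only that side. The rule of \cite{HNR} is an example.

\begin{corollary}\label{cor:reads}
Under the assumptions in its caption, Table~\ref{tbl:reads} gives the number of reads that is necessary and sufficient for one-sided and for general algorithms.
\end{corollary}

Within the range of the theorem it does not matter whether $m>n$ or $m<n$. The worst-case guidance is instead:
\begin{quote}
Rows suffice for a small objective. For accurate fitted values or predictions, read both.
\end{quote}

The rest of this section proves the lower bounds. Each construction draws $X$ from independent two-valued variables, with $y$ and all norms fixed. Each has $O(r+c+\kappa)$ rows and columns and is padded with zeros to size $m\times n$. We ignore the padding.

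Let $\T$ be the transcript, including the algorithm's random choices. Once those choices are fixed, a given transcript occurs exactly when the variables it reveals take their recorded values. Hence, given $\T$, the unrevealed variables are still independent with their original laws. The output is a function of $\T$, so its mean square error is at least the expected conditional variance of the target.

\subsection{The Objective and the Fitted Values}

\begin{claim}\label{clm:stars}
For all $r$ and $c$,
\[
\Robj\gtrsim\frac\kappa{\kappa+r},\qquad
\Rfit\gtrsim\frac{\kappa^2}{(\kappa+r)(\kappa+c)},\qquad
\Rpred\gtrsim\frac{\kappa}{(\kappa+r)(\kappa+c)} .
\]
\end{claim}

\begin{proof}
Let $M$ and $N$ be the least powers of two with $M\ge4r+\kappa$ and $N\ge4c+\kappa$. Put $d=\min(M,N)$ and $D=\max(M,N)$. Let $Y$ be the $M\times N$ block diagonal matrix with $d$ blocks of size $(M/d)\times(N/d)$, whose $D$ block entries are independent and uniform on $\pm\sqrt{\kappa/(2D)}$. Take
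\[
X=\begin{pmatrix}Y\\ \tau I_N\end{pmatrix},\qquad \tau^2=\frac\kappa{2N}\le\frac12,\qquad
y=\frac1{\sqrt M}\begin{pmatrix}\mathbf 1_M\\0\end{pmatrix}.
\]
Then $\|X\|_F^2=\kappa$. Each block of $Y$ is a single row or column of squared norm $\sigma^2=\kappa/(2d)\le1/2$. Thus $Y^\top YY^\top=\sigma^2Y^\top$, and
\[
\beta^\circ=\frac{Y^\top\mathbf 1_M}{\sqrt M\,(1+\sigma^2+\tau^2)} .
\]
A row reveals at most $D/M$ signs and a column reveals $D/N$, so at least $D/2$ signs stay hidden. Each hidden sign affects one coordinate of $\beta^\circ$ and adds at least $\kappa/(8DM)$ to its conditional variance. The conditional covariance of $\beta^\circ$ is therefore diagonal, with trace at least $\kappa/(16M)$. For $z=\mathbf 1_N/\sqrt N$ we obtain
\[
\E\|e\|^2\ge\frac\kappa{16M},\qquad
\E\|Xe\|^2\ge\tau^2\,\E\|e\|^2\ge\frac{\kappa^2}{32MN},\qquad
\E(z^\top e)^2\ge\frac\kappa{16MN}. \qedhere
\]
\end{proof}

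\subsection{Predictions with Few Reads on One Side}

When $c$ is much smaller than $\kappa$, a harder instance makes the prediction depend on a small fraction of the rows.

\begin{claim}\label{clm:rare}
For all $r$ and $c$,
\[
\Rpred\gtrsim\frac{\kappa}{(\kappa+r)(1+c)}\qquad\text{and}\qquad\Rpred\gtrsim\frac{\kappa}{(1+r)(\kappa+c)} .
\]
These bounds hold even if the algorithm is told $z$ and only has to estimate $z^\top\beta^\circ$.
\end{claim}

\begin{proof}
Since $z^\top\Sigma'^{-1}X^\top y=y^\top K'^{-1}Xz$, the prediction is unchanged by $(X,y,z)\mapsto(X^\top,z,y)$. It is thus enough to prove the first bound. If $1+c>\kappa/16$, it follows from the proof of Claim~\ref{clm:stars}, where $z$ is fixed. Otherwise set
\[
N=4(1+c),\qquad q=\frac{2N}\kappa\le\frac12,\qquad L=\Big\lceil\frac{8r+\kappa}N\Big\rceil,\qquad a^2=\frac1{qL}=\frac\kappa{2NL}\le\frac12 .
\]
Let $v_\pm=(1,\pm1)/\sqrt2$. The matrix $X$ has $N$ diagonal blocks, each with two columns. One row of each block is $v_+$, with response $1/\sqrt N$. The other $L$ rows have response zero, and each is independently $av_+$ with probability $q$ and $av_-$ otherwise. Then $\|X\|_F^2=N+\kappa/2\le\kappa$.

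Let $Z_k$ count the random rows equal to $av_+$ in block $k$. On that block, $v_+$ is an eigenvector of $\Sigma'$ with eigenvalue $2+a^2Z_k$. For $z=(v_+,\dots,v_+)^\top/\sqrt N$ this gives
\[
z^\top\beta^\circ=\frac1N\sum_{k=1}^NF_k,\qquad F_k=\frac1{2+a^2Z_k}.
\]
Call block $k$ \emph{good} if none of its columns is read, at most $L/2$ of its random rows are read, and $\E[a^2Z_k\mid\T]\le4$. The first two conditions each fail for at most $N/4$ blocks. Since $\E a^2Z_k=1$, Markov's inequality shows that the third fails for at most $N/4$ blocks on average. The expected number of good blocks is at least $N/4$.

Switching one row from $av_-$ to $av_+$ lowers $F_k$ by at least $a^2/(3+a^2Z_k)^2$, whichever value that row currently has. For a hidden row of a good block, Jensen's inequality bounds the conditional mean of this decrease below by $a^2/49$. The centered indicators of the hidden rows are orthogonal with variance $q(1-q)$, so Bessel's inequality gives
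\[
\operatorname{Var}(F_k\mid\T)\ge\frac L2\,q(1-q)\,\frac{a^4}{49^2}\gtrsim a^2 .
\]
The $F_k$ are independent given $\T$. Hence $\E\operatorname{Var}(z^\top\beta^\circ\mid\T)\gtrsim a^2/N$, and $NL\lesssim\kappa+r$ finishes the proof.
\end{proof}

\subsection{Predictions Below the Threshold}

For $r=c=\kappa/\log^2\kappa$, the preceding bounds on $\Rpred$ are of order $1/\kappa$ up to logarithms. We now show that with budgets of this order the error can be constant. The construction alternates random signs with an orthogonal matrix, as in the Forrelation problem \cite{AA}.

\begin{claim}\label{clm:chain}
If $\max(r,c)\le\kappa/(C\log^22\kappa)$ for a large enough absolute constant $C$, then $\Rpred\gtrsim1$.
\end{claim}

\begin{proof}
Claim~\ref{clm:stars} covers bounded $\kappa$, so let $\kappa$ be large. Put $k=\lceil\log_2\kappa\rceil$ and $N=\lfloor\kappa/(486k^3)\rfloor$.

For some absolute $\gamma>0$ there is an orthogonal $N\times N$ matrix $U$ whose submatrices with at most $\gamma N$ rows and $\gamma N$ columns all have norm at most $1/2$. This is a standard uncertainty principle (compare \cite{LV}). Indeed, a Haar matrix satisfies $\Pr(|x^\top Ux'|>1/4)\le2\exp(-N/32)$ for fixed unit vectors $x,x'$. With $d=\lfloor\gamma N\rfloor$, a union bound over supports and $1/4$-nets bounds the failure probability by $2\binom Nd^281^d\exp(-N/32)$. This is below one for small $\gamma$ and large $N$.

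Let $D_1,\dots,D_{3k}$ be diagonal matrices, with independent uniform signs for $k<l\le2k$ and $D_l=I$ otherwise. Fix a unit vector $u_0$ and put $u_l=D_lUu_{l-1}$. On vectors with blocks $\beta_1,\dots,\beta_{3k}\in\mathbb R^N$, and with $\beta_0=0$, define
\[
(X\beta)_l=9k\,(D_l\beta_l-U\beta_{l-1}),\qquad
y_l=\frac{u_l}{\sqrt k}\,1_{\{l\le k\}},\qquad
z_l=\frac{u_l}{\sqrt k}\,1_{\{l>2k\}} .
\]
Both $y$ and $z$ are unit vectors, $y$ is not random, and $\|X\|_F^2\le486k^3N\le\kappa$.

\emph{The true prediction is large.} We have $X=9k\operatorname{diag}(D_l)(I-V)$ with $\|V\|\le1$ and $V^{3k}=0$, so $\|X^{-1}\|\le1/3$. The vector $\beta^\dagger=X^{-1}y$ has blocks $\min(l,k)\,u_l/(9k^{3/2})$, so $z^\top\beta^\dagger=1/9$. The difference $\beta^\dagger-\beta^\circ=\Sigma'^{-1}\beta^\dagger$ has norm at most $1/30$. Therefore $z^\top\beta^\circ\ge7/90$ for every choice of signs.

\emph{The output is nearly uncorrelated with $z$.} Each read reveals at most one sign. For large $C$ we have $r+c\le\gamma Nk/8$, so at most $k/8$ of the random matrices $D_l$ have more than $\gamma N$ revealed signs. Let $E_l$ project onto the revealed coordinates of $D_l$. Then $\bar D_l=\E[D_l\mid\T]=E_lD_l$, and by conditional independence
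\[
\|\E[z\mid\T]\|=\|\bar D_{2k}U\bar D_{2k-1}\cdots U\bar D_{k+1}Uu_k\|
\le\prod_{l=k+2}^{2k}\|E_lUE_{l-1}\|\le2^{1-3k/4}\le2\kappa^{-3/4}.
\]
We may assume $\dn e\le1$ on every instance, since otherwise there is nothing to prove. There are $3kN\le\kappa$ coordinates, so $\E\|\hat\beta\|\le1+\sqrt\kappa\le2\sqrt\kappa$. It follows that $|\E z^\top\hat\beta|\le4\kappa^{-1/4}$. For large $\kappa$ this gives $|\E z^\top e|\ge1/20$, so $\E(z^\top e)^2\ge1/400$ for some fixed choice of signs.
\end{proof}

\section{A Matching Row-and-Column Method}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $m,n$ be arbitrary, and let $r,c\ge0$ be integers with $\max(r,c)\ge\kappa$. There is an algorithm that reads $O(r)$ rows and $O(c)$ columns, uses $O(rn+cm+m+n)$ operations and $O(m+n)$ memory, and achieves
\[
\E\|Xe\|^2\lesssim\frac{\kappa^2}{(\kappa+r)(\kappa+c)},\qquad
\dn e^2\lesssim\frac\kappa{\max(r,c)}\left(\frac1{1+\min(r,c)}+4^{-\max(r,c)/\kappa}\right).
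\]
If $r\ge c$, the same output also satisfies $\E\|e\|_{\Sigma'}^2\lesssim\kappa/r$.
\end{theorem}

The idea is as follows. Estimating $X\beta$ from $c$ columns leaves an error whose $i$th entry has variance at most $\|X^i\|^2\|\beta\|^2/c$. Reading row $i$ reveals that entry exactly, and sampling by squared row norms is well suited to an error of this shape. A row method can therefore remove all but a fraction of order $\kappa/r$ of it. Columns remove the error left by rows in the same way.

Zero rows and columns can be recognized from their norms, and we delete them. We use the $\ell_2$ sparsifier of \cite{CHW}. For $v\ne0$, let $\Samp_k(v)$ be the average of $k$ independent copies of $(\|v\|^2/v_j)e_{(j)}$, where $j$ has probability $v_j^2/\|v\|^2$, and let $\Samp_k(0)=0$. It has at most $k$ nonzero entries, and
\begin{equation}\label{eq:samp}
\E\Samp_k(v)=v,\qquad\operatorname{Cov}\Samp_k(v)\preceq\frac{\|v\|^2}kI .
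\end{equation}

\subsection{One Pass on One Side}

A \emph{row pass} of length $T$ is an averaged stochastic gradient method for \eqref{eq:aug}. It takes a start $\beta_0$ and probabilities $p_i\ge\|X^i\|^2/(2\kappa)$. Step $t$ draws $i$ from $p$ and sets
\[
S_t=\frac{e_{(i)}e_{(i)}^\top}{p_i},\qquad a_t=f-X\beta_t,\qquad
\beta_{t+1}=(1-\eta)\beta_t+\eta\,(g+X^\top S_ta_t),\qquad\eta=\frac1{8\kappa}.
\]
The output is $\hat\alpha=\frac1T\sum_{t<T}S_ta_t$ and $\hat\beta=\frac1T\sum_{t<T}\beta_t$. A step needs only $g$, the row $X^i$ and the single entry $f_i$, and costs $O(n)$. A \emph{column pass} is the same procedure after the substitution \eqref{eq:swap}.

The next claim uses the averaging argument of \cite{PJ}. It allows the probabilities to be correlated with the right-hand side and the start, which we will need.

\begin{claim}\label{clm:pass}
Let $(f,g,p,\beta_0)$ be jointly random and chosen before the pass, and let $(\alpha^\star,\beta^\star)$ solve \eqref{eq:aug}. Suppose $T\ge\kappa$ and
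\[
\max_i\E\frac{(\alpha_i^\star)^2}{p_i}\le\Phi,\qquad
\kappa\dn{\beta_0-\beta^\star}^2\le\Phi,\qquad
\E\|\alpha^\star\|^2+\E\|\beta_0-\beta^\star\|^2\le\Psi .
\]
Then $e_\alpha=\hat\alpha-\alpha^\star$ and $e_\beta=\hat\beta-\beta^\star$ satisfy, for an absolute constant $C_0\ge1$,
\[
\dn{(e_\alpha,e_\beta)}^2\le\frac{C_0\Phi}T,\qquad
\E\big(\|e_\beta\|_{\Sigma'}^2+\|X^\top e_\alpha\|^2\big)\le\frac{C_0\kappa\Psi}T .
\]
\end{claim}

\begin{proof}
Put $\Delta_t=\beta_t-\beta^\star$, $\zeta_t=(S_t-I)a_t$ and $B=I-\eta\Sigma'$. Then $B^2\preceq B$, and
\[
a_t=\alpha^\star-X\Delta_t,\qquad\Delta_{t+1}=B\Delta_t+\eta X^\top\zeta_t .
\]
Given the past, $\zeta_t$ has mean zero and covariance at most $\operatorname{diag}(a_{t,i}^2/p_i)$. We run two inductions in parallel, writing $W_t=\E\|\Delta_t\|_{\Sigma'}^2$. The first line of the table is the induction hypothesis. The second bounds the noise, using $a_{t,i}^2\le2(\alpha_i^\star)^2+2(X^i\Delta_t)^2$ and the lower bound on $p_i$. The third takes one step, using $4\kappa\eta=1/2$.
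\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|l|l|}
\hline
$\dn{\Delta_t}^2\le\Phi/\kappa$ & $\E\|\Delta_t\|^2\le\Psi$\\
\hline
$\dn{\zeta_t}^2\le2\Phi+4\kappa\dn{\Delta_t}^2\le6\Phi$ & $\E\|X^\top\zeta_t\|^2\le2\kappa\,\E\|a_t\|^2\le4\kappa(\Psi+W_t)$\\
\hline
$\E\Delta_{t+1}\Delta_{t+1}^\top\preceq\frac\Phi\kappa\big(B+\frac34\eta X^\top X\big)$ & $\E\|\Delta_{t+1}\|^2\le\E\|\Delta_t\|^2-\frac\eta2W_t+\frac\eta2\Psi$\\
\hline
\end{tabular}
\end{center}
Both inductions close, because $B+\frac34\eta X^\top X\preceq I$ and $W_t\ge\E\|\Delta_t\|^2$. Summing the last entry gives $\sum_{t<T}W_t\le(T+16\kappa)\Psi\le17T\Psi$.

Let $\bar\zeta=\frac1T\sum_{t<T}\zeta_t$ and $h=(\Delta_0-\Delta_T)/(\eta T)$. The $\zeta_t$ are martingale differences and $T\ge\kappa$, so
\[
\dn{\bar\zeta}^2+\dn h^2\lesssim\Phi/T,\qquad\E\|X^\top\bar\zeta\|^2+\E\|h\|^2\lesssim\kappa\Psi/T .
\]
Averaging the definitions of $a_t$ and $\beta_{t+1}$ gives $\hat\alpha+X\hat\beta=f+\bar\zeta$ and $\hat\beta-X^\top\hat\alpha=g+h$. Thus $A(e_\alpha,e_\beta)=(\bar\zeta,h)$, and the first bound follows from $\|A^{-1}\|\le1$. The second follows from $e_\beta=\Sigma'^{-1}(X^\top\bar\zeta+h)$ and $X^\top e_\alpha=e_\beta-h$.
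\end{proof}

\subsection{Using Columns to Choose Rows}

In this subsection and the next, $r\ge\max(c,\kappa)$. The right-hand side $(f,g)$ is any known vector of norm at most one, and $w^\circ=(\alpha^\circ,\beta^\circ)$ is the solution of \eqref{eq:aug}. Put
\[
\delta=\frac1{1+c}+4^{-r/\kappa},\qquad J=\min\big\{1+\lfloor\log_2(1+c)\rfloor,\ \lfloor r/\kappa\rfloor\big\},
\]
\[
c_j=\lceil2^{j-J}(1+c)\rceil,\qquad r_j=\lceil48C_0\kappa+2^{j-J}r\rceil .
\]
Stage I starts from $\beta^{(0)}=0$ and does the following for $j=1,\dots,J$.
\begin{enumerate}
\item Draw $\check\beta=\Samp_{c_j}(\beta^{(j-1)})$, and read the columns in its support to form $\tilde a=f-X\check\beta$.
\item Set $p_i=\frac12\tilde a_i^2/\|\tilde a\|^2+\frac12\|X^i\|^2/\|X\|_F^2$. If $\tilde a=0$, use $p_i=\|X^i\|^2/\|X\|_F^2$.
\item Run a row pass of length $r_j$ from $\beta^{(j-1)}$, with output $(\alpha^{(j)},\beta^{(j)})$.
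\end{enumerate}
This reads $O(r)$ rows and $O(c)$ columns. In particular, if $c=0$ then $J=1$ and no column is read.

\begin{claim}\label{clm:one}
The error $(e_\alpha,e_\beta)=(\alpha^{(J)},\beta^{(J)})-w^\circ$ satisfies
\[
\dn{(e_\alpha,e_\beta)}^2\lesssim\frac{1+\kappa\delta}r\lesssim\delta,\qquad
\E\big(\|e_\beta\|_{\Sigma'}^2+\|X^\top e_\alpha\|^2\big)\lesssim\frac\kappa r,\qquad\E\|\beta^{(J)}\|^2\le4 .
\]
\end{claim}

\begin{proof}
If $\E\|\beta^{(j-1)}-\beta^\circ\|^2\le1$, then Claim~\ref{clm:pass} applies with $\Psi=2$ and gives $\E\|\beta^{(j)}-\beta^\circ\|^2\le2C_0\kappa/r_j\le1$. By induction this holds in every round, so $\E\|\beta^{(j)}\|^2\le4$. Since $r_J\ge r$, the last two assertions follow.

Put $\varphi_j=\dn{\beta^{(j)}-\beta^\circ}^2$ and $\theta_j=\varphi_{j-1}+4/c_j$. In round $j$, \eqref{eq:samp} gives $\dn{\check\beta-\beta^\circ}^2\le\theta_j$. From $\alpha^\circ=\tilde a+X(\check\beta-\beta^\circ)$ and \eqref{eq:dn} we get $\E\|\tilde a\|^2\le2+2\kappa\theta_j$. Using one half of $p_i$ for each of the two terms of $\alpha^\circ_i$,
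\[
\E\frac{(\alpha_i^\circ)^2}{p_i}\le4\,\E\|\tilde a\|^2+4\kappa\,\frac{\E(X^i(\check\beta-\beta^\circ))^2}{\|X^i\|^2}\le8+12\kappa\theta_j .
\]
So Claim~\ref{clm:pass} applies with $\Phi=8+12\kappa\theta_j$. As $2r\ge1+c$, with $C_1=1+16C_0$ we obtain
\[
\varphi_j\le\frac{8C_0}{r_j}+\frac{\theta_j}4\le\frac{\varphi_{j-1}}4+C_1\frac{2^{J-j}}{1+c}.
\]
Induction from $\varphi_0\le1$ yields $\varphi_j\le4^{-j}+2C_12^{J-j}/(1+c)$. The choice of $J$ gives $4^{-J}\lesssim\delta$, so $\theta_J\lesssim\delta$. Claim~\ref{clm:pass} in round $J$ now gives the first assertion.
\end{proof}

\subsection{Letting Each Side Correct the Other}

If $c<\kappa$, we stop after Stage I. If $c\ge\kappa$, the term $1/r$ in Claim~\ref{clm:one} is too large, and Stage II removes it. Set
\[
\bar\beta=\beta^{(J)},\qquad\check\beta=\Samp_c(\bar\beta),\qquad\bar\alpha=f-X\check\beta,\qquad
\check\alpha=\Samp_r(\bar\alpha),\qquad\xi=\bar\alpha-\check\alpha .
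\]
The residual of \eqref{eq:aug} at $(\bar\alpha,\bar\beta)$ splits as
\[
\begin{pmatrix}f\\ g\end{pmatrix}-A\begin{pmatrix}\bar\alpha\\ \bar\beta\end{pmatrix}
=\underbrace{\begin{pmatrix}X(\check\beta-\bar\beta)\\ g-\bar\beta+X^\top\check\alpha\end{pmatrix}}_{b^{\rm row}}
+\underbrace{\begin{pmatrix}0\\ X^\top\xi\end{pmatrix}}_{b^{\rm col}} .
\]
Forming $\bar\alpha$ takes $c$ columns, and forming the second block of $b^{\rm row}$ takes $r$ rows. Entry $i$ of its first block is available when row $i$ is read. Likewise, entry $j$ of $X^\top\xi$ is available when column $j$ is read. We can therefore run a row pass of length $r$ on $b^{\rm row}$ and a column pass of length $c$ on $b^{\rm col}$. Both start from zero and sample in proportion to squared norms. Stage II adds their two outputs to $(\bar\alpha,\bar\beta)$.

\begin{claim}\label{clm:two}
Whether $c<\kappa$ or $c\ge\kappa$, the error $(e_\alpha,e_\beta)$ of the resulting pair satisfies
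\[
\dn{(e_\alpha,e_\beta)}^2\lesssim\frac{\kappa\delta}r,\qquad
\E\big(\|Xe_\beta\|^2+\|X^\top e_\alpha\|^2\big)\lesssim\frac{\kappa^2}{r(\kappa+c)} .
\]
\end{claim}

\begin{proof}
If $c<\kappa$, then $\kappa\delta\ge1/2$ and Claim~\ref{clm:one} suffices. Let $c\ge\kappa$. Claim~\ref{clm:one}, \eqref{eq:dn} and \eqref{eq:samp} give
\[
\dn{\check\beta-\beta^\circ}^2\lesssim\delta,\qquad
\E\|\bar\alpha-\alpha^\circ\|^2\le\E\|X(\bar\beta-\beta^\circ)\|^2+\frac{4\kappa}c\lesssim\frac\kappa c .
\]
Hence $\E\|\bar\alpha\|^2\lesssim1$ and $\dn\xi^2\lesssim1/r$.

The column pass has exact solution
\[
A^{-1}b^{\rm col}=(-Xv,v),\qquad v=X^\top K'^{-1}\xi .
\]
The matrices $K'^{-1}$, $X^\top K'^{-1}$ and $XX^\top K'^{-1}$ have norm at most one. Therefore
\[
\E v_j^2\lesssim\frac{\|X_{(j)}\|^2}r,\qquad\dn v^2+\dn{Xv}^2\lesssim\frac1r,\qquad
\E\|(-Xv,v)\|^2\le\E\|X^\top\xi\|^2\lesssim\frac\kappa r .
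\]
After the substitution \eqref{eq:swap}, Claim~\ref{clm:pass} applies with $\Phi,\Psi\lesssim\kappa/r$ and $T=c$. Its two bounds become $O(\kappa/(rc))$ and $O(\kappa^2/(rc))$.

The row pass has exact solution
\[
A^{-1}b^{\rm row}=w^\circ-(\bar\alpha,\bar\beta)-(-Xv,v)=\big(X(\check\beta-\beta^\circ+v),\ \beta^\circ-\bar\beta-v\big).
\]
Both $\dn{\check\beta-\beta^\circ+v}^2$ and $\dn{\beta^\circ-\bar\beta-v}^2$ are $O(\delta)$, and the middle expression has mean squared norm $O(\kappa/c)$. So Claim~\ref{clm:pass} applies with $\Phi\lesssim\kappa\delta$, $\Psi\lesssim\kappa/c$ and $T=r$. Its two bounds become $O(\kappa\delta/r)$ and $O(\kappa^2/(rc))$.

The error of Stage II is the sum of the errors of the two passes.
\end{proof}

\subsection{Completing the Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The error measures in Claim~\ref{clm:two} are symmetric under \eqref{eq:swap}. Apply that claim to $(f,g)=(y,0)$, after making the substitution if $c>r$. This proves the two displayed bounds. A row costs $O(n)$ operations and a column costs $O(m)$. Each of the $O(1+\min(r,c))$ rounds costs a further $O(m+n)$, which includes building alias tables for sampling. Only a constant number of vectors is stored.

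Now let $r\ge c$. If $c<\kappa$, the bound on $\E\|e\|_{\Sigma'}^2$ is in Claim~\ref{clm:one}. If $c\ge\kappa$, the estimate $\hat v$ of $v$ from the column pass is sparse and may have a large norm, so we smooth it with Kaczmarz steps. Draw fresh rows in proportion to their squared norms, let $P_t$ project onto the $t$th of them, and put $\Pi_t=(I-P_t)\cdots(I-P_1)$. Let $\Pi=\Pi_t$ for $t$ uniform in $\{0,\dots,c-1\}$, and replace $\hat v$ by $(I-\Pi)\hat v$. This uses at most $c$ rows and $O(cn)$ operations. The error contributed by the column pass becomes
\[
d=(I-\Pi)(\hat v-v)-\Pi v .
\]
The matrix $I-\Pi$ is independent of $\hat v-v$, with norm at most $2$ and rank at most $c$. Since $\dn{\hat v-v}^2\lesssim\kappa/(rc)$, \eqref{eq:dn} shows that the first term has $\dn\cdot^2\lesssim\kappa/(rc)$ and mean squared norm $O(\kappa/r)$.

For the second term, $\E\|\Pi v\|^2\le\E\|v\|^2\lesssim\kappa/r$. For a unit vector $z$, summing the identity
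\[
\E\|\Pi_tz\|^2-\E\|\Pi_{t+1}z\|^2=\E\|X\Pi_tz\|^2/\|X\|_F^2
\]
over $t<c$ gives $\E\|X\Pi z\|^2\le\kappa/c$. As $\Pi^\top$ has the same law as $\Pi$,
\[
\E(z^\top\Pi v)^2=\E\big((X\Pi^\top z)^\top K'^{-1}\xi\big)^2\le\dn\xi^2\,\E\|X\Pi^\top z\|^2\lesssim\frac\kappa{rc}.
\]
Thus $\dn d^2\lesssim\kappa/(rc)$, $\E\|Xd\|^2\lesssim\kappa^2/(rc)\le\kappa/r$ and $\E\|d\|^2\lesssim\kappa/r$. The two displayed bounds of the theorem are preserved. The $\beta$-error of the row pass has mean squared $\Sigma'$-norm $O(\kappa^2/(rc))$, so $\E\|e\|_{\Sigma'}^2\lesssim\kappa/r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Claims~\ref{clm:stars}--\ref{clm:chain} give the lower bounds. The output $\hat\beta=0$ has all three errors at most one. This settles the upper bounds on $\Rfit$ and $\Rpred$ when $\max(r,c)\lesssim\kappa$, and on $\Robj$ when $r\lesssim\kappa$. Otherwise, divide both budgets by a constant, round down and apply Theorem~\ref{thm:upper}, using no columns in the case of $\Robj$. For $\Rpred$, the exponential term can be dropped: if $x=\max(r,c)/\kappa\ge\log_22\kappa$, then $4^{-x}\le1/(\kappa x)=1/\max(r,c)$.
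\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reads}]
For general algorithms, the lower bounds follow from Claim~\ref{clm:stars}, and the upper bounds from Theorem~\ref{thm:main} with $r=c$. The one-sided upper bounds follow from the bound on $\Robj$ with $c=0$, since the excess objective dominates the other two errors.

For the one-sided lower bounds with $s$ reads, take the hard families for budgets $(s,0)$ and $(0,s)$ with parameter $\kappa/2$. Use Claim~\ref{clm:stars} for fitted values and Claim~\ref{clm:rare} for predictions. Place the two matrices on a block diagonal and divide the responses by $\sqrt2$. The ridge problem separates into the two blocks. The norms and $y$ are fixed, so the choice of side is independent of the hidden variables, and one side is chosen with probability at least $1/2$. The block that is hard for that side gives error $\gtrsim\kappa/(\kappa+s)$, which forces $s\gtrsim\kappa/\varepsilon^2$.
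\end{proof}

\section{Conclusion}\label{sec:conclude}

Below one pass over the data, committing to one side is optimal in the worst case for the excess objective. It is quadratically suboptimal in $1/\varepsilon$ for fitted values and predictions, and no way of mixing rows and columns gains more. The idle steps identified in \cite{HNR} thus belong to the IZ iteration and its starting points. On the same augmented system, a residual that is split between the two sides lets each remove the sampling error of the other.

Our results do not address linear convergence over many passes, and they leave the theorems of \cite{HNR} intact. We have not determined $\Rpred$ when $\max(r,c)$ lies between the orders $\kappa/\log^22\kappa$ and $\kappa\log2\kappa$. Also, Claim~\ref{clm:chain}, unlike Claims~\ref{clm:stars} and~\ref{clm:rare}, requires that the test point be withheld from the algorithm.

\end{document}
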